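\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Par}{\mathit{Par}}
\newcommand{\Sig}{\ensuremath{\Sigma_2^{\mathrm P}}}
\newcommand{\IPO}{\textnormal{\textsc{Is-Pareto-Optimal}}}
\newcommand{\IMO}{\textnormal{\textsc{Is-Majority-Optimal}}}
\newcommand{\EMO}{\textnormal{\textsc{Exists-Majority-Optimal}}}

\title{A Structural Dichotomy for Preference Aggregation over\\
Acyclic Binary ($m$)CP-nets: Pareto and Majority Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CP-net describes preferences over a combinatorial domain through a graph of dependencies between features, and an $m$CP-net combines the CP-nets of several agents by global voting. Lukasiewicz and Malizia proved that recognizing Pareto optimal and majority optimal outcomes is co-NP-hard with two agents, and that deciding whether a majority optimal outcome exists is \Sig-hard with six agents. Their reductions use nets in which comparing two outcomes is already NP-hard. We determine how far the nets can be simplified before these lower bounds fail. Our classification covers acyclic binary CP-nets with explicit tables, and every class of dependency graphs that is closed under subgraphs and disjoint unions.

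If the class contains a directed path on four features, or any acyclic orientation of a cycle, then both recognition problems are co-NP-hard with two agents, and the existence problem is \Sig-hard with three. With one agent fewer, each problem is tractable. In particular, hardness holds when every feature has at most one parent, and also when every net splits into independent blocks of at most three features. For every other class, Pareto optimality is decidable in polynomial time, and so is majority optimality for any fixed number of agents. If such a class allows an edge, then the existence problem is NP-complete for every fixed bound $m\ge3$ on the number of agents. Without such a bound, the two majority problems are again co-NP-complete and \Sig-complete.
\end{abstract}

\section{Introduction}

A group that decides many binary issues at once faces exponentially many outcomes, so its members have to state their preferences in a compact language. In a \emph{CP-net} \cite{BBDHP}, the issues, called \emph{features}, are the vertices of a directed graph. A table gives the preferred value of each feature for each combination of values of its parents. An agent prefers $\beta$ to $\alpha$ if it can get from $\alpha$ to $\beta$ by repeatedly flipping one feature to its currently preferred value.

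\begin{example}\label{ex:path}
Consider the path $a\to b\to c\to d$. The agent prefers $a=1$. It wants $b$ to differ from $a$, $c$ to equal $b$, and $d$ to equal $c$. From $0000$, it reaches $0100$ by flipping $b$. It also reaches $1001$, by flipping $b,c,d,a,b,c$ in this order. However, it cannot reach $1101$, which combines the two changes. Indeed, $b$ flips at most twice, so it would have to flip exactly once. Then $c$ could not go up and come back, and $d$ could not move. \hfill$\lhd$
\end{example}

An \emph{$m$CP-net} \cite{RVW} consists of one CP-net for each of $m$ agents. An outcome is \emph{Pareto optimal} if no outcome is preferred to it by all agents, and \emph{majority optimal} if no outcome is preferred to it by more than half of them. Lukasiewicz and Malizia \cite{LM19} studied the problems \IPO{} and \IMO{} of recognizing such outcomes, and the problem \EMO{} of deciding whether a majority optimal outcome exists. For acyclic binary polynomially connected nets, they showed that the first two are co-NP-complete and the third is \Sig-complete. Their lower bounds use indegree three, with two agents for recognition and six for existence.

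In those reductions, a single agent holds a whole Boolean formula, and comparing two outcomes for that agent is NP-hard. One might therefore hope that the voting problems become easier on graphs for which individual comparisons are easy. The search for such graphs is one of the research directions proposed in \cite{LM19}. We show that easy comparisons do not suffice. For a bounded number of agents, what matters is whether improvements can always be combined, which is the property that fails in Example~\ref{ex:path}.

\paragraph{Contributions}
We consider acyclic binary CP-nets with explicit tables. We require the graph of each agent to belong to a fixed \emph{structural class}, that is, a class closed under subgraphs and disjoint unions. Forests, polyforests, and singly connected graphs form structural classes. So do the graphs obeying any given bounds on indegree, depth, treewidth, or component size. Different agents may use different graphs of the class, and no common topological order is assumed.

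An \emph{obstruction} is the directed path on four vertices or an acyclic orientation of a cycle. A graph is \emph{shallow} if it has no obstruction as a subgraph. Figure~\ref{fig:main} classifies the three problems for every structural class.

\begin{figure}[ht]
\centering\small
\begin{tabular}{|l|l||c|c|c|}
\hline
 & & \multicolumn{3}{c|}{\textbf{Structural class}}\\
\textbf{Problem} & \textbf{Agents} & no edges & shallow, with an edge & has an obstruction\\
\hline\hline
\IPO & $\le m$, $m\ge2$ & in P & in P & co-NP-hard\\
 & unbounded & in P & in P & co-NP-hard\\
\hline
\IMO & $\le m$, $m\ge2$ & in P & in P & co-NP-hard\\
 & unbounded & in P & co-NP-complete & co-NP-hard\\
\hline
\EMO & $\le m$, $m\ge3$ & always yes & NP-complete & \Sig-hard\\
 & unbounded & always yes & \Sig-complete & \Sig-hard\\
\hline
\end{tabular}
\caption{The classification (Theorem~\ref{thm:main}); $m$ is any fixed number in the stated range. The last column gives completeness results whenever individual dominance over the class is in NP.}
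\label{fig:main}
\end{figure}

The main results are the last column and the algorithm showing that it cannot be extended to further structural classes, unless $\mathrm P=\mathrm{NP}$, when the number of agents is bounded. Any single obstruction gives the full complexity found in \cite{LM19}. For instance, the recognition problems are co-NP-complete with two agents, and \EMO{} is \Sig-complete with three agents, under each of the following restrictions:
\begin{itemize}
\item every net is a disjoint union of directed paths on at most four features;
\item every connected component of every net has at most three features;
\item every net has two layers, indegree at most two, and components of at most four features.
\end{itemize}
In all three cases, an agent compares two outcomes by inspecting components of constant size. The numbers of agents cannot be lowered: recognition is tractable for one agent, and two agents always have a majority optimal outcome \cite{LM19}.

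\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:basic} shows that improvements can be combined in shallow nets. Sections~\ref{sec:pareto} and~\ref{sec:majority} treat Pareto and majority voting. Related work and open questions follow in Sections~\ref{sec:related} and~\ref{sec:concl}. Two lemmas about gadgets are sketched in the body and proved in full in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{CP-nets}

A \emph{CP-net} $N$ consists of a directed acyclic graph on a finite set of features and, for each feature $v$, a Boolean function $f_v$ of its parents $\Par(v)$. The function is given by its full table and specifies the preferred value of $v$. We write $v\gets\psi$ to say that the parents of $v$ are the features occurring in $\psi$, and that $f_v=\psi$. A \emph{source} has no parents, and a \emph{sink} has no children. Components are those of the underlying undirected graph.

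An \emph{outcome} assigns $0$ or $1$ to every feature. We identify it with the set of features of value $1$. Likewise, for $A\subseteq\Par(v)$, $f_v(A)$ is the preferred value of $v$ when exactly the parents in $A$ have value $1$.

An \emph{improving flip} changes one feature to its currently preferred value. We write $\beta\succeq_N\alpha$, and call $\beta$ \emph{reachable} from $\alpha$, if a possibly empty sequence of improving flips leads from $\alpha$ to $\beta$. If also $\beta\ne\alpha$, then $\beta$ \emph{dominates} $\alpha$, written $\beta\succ_N\alpha$. This is a strict partial order \cite{BBDHP}. Reachability holds in a net if and only if it holds in each component.

\begin{lemma}\label{lem:flips}
The following hold for improving sequences.
\begin{enumerate}
\item[(1)] Between two flips of a feature, one of its parents flips. If the feature starts at its preferred value, then a parent also flips before its first flip. In particular, a source flips at most once.
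\item[(2)] Let $U$ contain the parents of all its members. If the first and the last outcome agree on $U$, then no feature of $U$ flips.
\item[(3)] On a \emph{copy path} $u_1\gets1$, $u_2\gets u_1,\dots,u_r\gets u_{r-1}$, the outcomes reachable from $\varnothing$ are exactly those with $u_1\ge\dots\ge u_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A feature at its preferred value cannot flip until a parent changes. (2) Otherwise, a topologically first feature of $U$ among those that flip would flip exactly once. (3) For $j<r$, the only improving flip at $1^j0^{r-j}$ is that of $u_{j+1}$, and there is none at $1^r$.
\end{proof}

\subsection{$m$CP-nets}

An \emph{$m$CP-net}, or \emph{profile}, is a tuple $\langle N_1,\dots,N_m\rangle$ of CP-nets on the same features. We write $\succ_i$, $\succeq_i$, and $f^i_v$ for the relations and tables of agent $i$. An outcome $\beta$ \emph{Pareto dominates} $\alpha$ if $\beta\succ_i\alpha$ for all $i$. It \emph{majority dominates} $\alpha$ if $\beta\succ_i\alpha$ for more than $m/2$ agents. The two notions coincide for $m\le2$. The \emph{optimal} outcomes for either notion are the undominated ones.

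An outcome is \emph{locally optimal} if no single flip is improving for more than half of the agents. Every majority optimal outcome is locally optimal. For three agents, $\alpha$ is locally optimal if and only if every feature $v$ takes the majority of the values $f^1_v,f^2_v,f^3_v$ at $\alpha$. The next lemma is the usual argument behind sequential voting; see \cite{Lang}.

\begin{lemma}\label{lem:order}
Suppose that the graphs of some agents have a common topological order, and that all these agents prefer $\beta$ to $\alpha$. Then some single flip at $\alpha$ is improving for all of them.
\end{lemma}
\begin{proof}
Let $v$ be the first feature in that order on which $\alpha$ and $\beta$ differ. By Lemma~\ref{lem:flips}(2), none of the agents flips an earlier feature. Hence each of them flips $v$ while its parents have their values in $\alpha$.
\end{proof}

\subsection{Structural classes}

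A \emph{structural class} $\mathcal G$ is a class of finite directed acyclic graphs that contains the one-vertex graph and is closed under isomorphisms, subgraphs, and disjoint unions. A profile is \emph{over} $\mathcal G$ if the graph of every agent belongs to $\mathcal G$.

Let $P_4$ be the directed path on four vertices. An \emph{obstruction} is $P_4$ or an acyclic orientation of an undirected cycle on at least three vertices. Thus a graph is \emph{shallow} if and only if its underlying undirected graph is a forest and every directed path has at most two edges. A \emph{matching} is a disjoint union of single edges and isolated vertices. We apply these terms also to the nets with such graphs.

For an obstruction $H$, let $\mathcal G_H$ be the class of disjoint unions of copies of subgraphs of $H$. A structural class with an edge contains all matchings. A structural class with a graph that is not shallow contains $\mathcal G_H$ for some obstruction $H$.

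\subsection{Computational complexity}

All reductions are polynomial-time many-one reductions. We reduce from the satisfiability of 3CNF formulas, and from the \Sig-complete problem of deciding $(\exists X)(\forall Y)\neg\phi(X,Y)$ for $\phi$ in 3CNF \cite{Stockmeyer,Wrathall}. Under the Exponential Time Hypothesis (ETH), the satisfiability of 3CNF formulas with $k$ clauses cannot be decided in time $2^{o(k)}$ \cite{IPZ}. We also use the following upper bounds.

\begin{theorem}[\cite{LM19}]\label{thm:known}
If individual dominance is in NP for a class of CP-nets, then, for profiles of such nets, \IPO{} and \IMO{} are in co-NP, and \EMO{} is in \Sig.
\end{theorem}

The hypothesis holds for \emph{polynomially connected} classes, in which the number of directed paths between any two features is polynomially bounded \cite{BBDHP}.

\section{Complexity of basic tasks on shallow CP-nets}\label{sec:basic}

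We first describe reachability in a shallow net by a monotone condition. We then use it to compute the largest change that a given set of agents accepts.

\subsection{Preliminaries}

Let $N$ be shallow. After renaming values, we may assume that the starting outcome is $\varnothing$. Call a feature \emph{inner} if it has both a parent and a child. Since there is no $P_4$, all parents of an inner feature are sources. For a set $S$ of features, define
\begin{align*}
\widehat S&=S\cup\{v\text{ inner}: f_v(A)=1\text{ and }f_v(B)=0\text{ for some }A\subseteq B\subseteq S\cap\Par(v)\},\\
\Gamma_N(S)&=\{v: f_v(A)=1\text{ for some }A\subseteq\widehat S\cap\Par(v)\}.
\end{align*}
The set $\widehat S$ adds to $S$ the inner features that can go up and come back. Both $\widehat S$ and $\Gamma_N(S)$ are monotone in $S$. They can be computed in polynomial time by inspecting pairs of rows of each table.

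\begin{lemma}\label{lem:shallow}
If $N$ is shallow, then $S\succeq_N\varnothing$ if and only if $S\subseteq\Gamma_N(S)$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Fix an improving sequence from $\varnothing$ to $S$. We claim that every non-sink $u$ that ever has value $1$ belongs to $\widehat S$. If $u\notin S$, then $u$ flips up and later down, so it is inner. Its parents are sources, which never return to $0$. The sets $A$ and $B$ of its parents of value $1$ at these two flips therefore satisfy $A\subseteq B\subseteq S$, $f_u(A)=1$, and $f_u(B)=0$. This proves the claim.

Every $v\in S$ flips to $1$ at some time. By the claim, its parents of value $1$ at that time lie in $\widehat S$. Hence $v\in\Gamma_N(S)$.

$(\Leftarrow)$ We schedule an event $v{\uparrow}$ (a flip to $1$) for every $v\in\widehat S$, and an event $v{\downarrow}$ (a flip to $0$) for every $v\in\widehat S\setminus S$. For $v\in\widehat S$, put $K_v=\{v\}\cup\Par(v)$, and arrange the events of the features in $K_v$ into a list $L_v$ as follows.
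\begin{itemize}
\item If $v\in S$, choose $A$ witnessing $v\in\Gamma_N(S)$. The list starts with the up-events of $A$, followed by $v{\uparrow}$.
\item If $v\notin S$, choose $A\subseteq B$ witnessing $v\in\widehat S$. The list starts with the up-events of $A$, then $v{\uparrow}$, then the up-events of $B\setminus A$, and then $v{\downarrow}$.
\end{itemize}
In both cases, the list ends with the remaining up-events followed by the remaining down-events. A linear order of all events that extends every $L_v$ is an improving sequence from $\varnothing$ to $S$. It remains to find such an order.

Consider the bipartite graph that joins each set $K_v$ to its members. Contracting the pairwise disjoint edges $\{v,K_v\}$ gives a subgraph of the undirected graph of $N$, without loops or parallel edges. So the bipartite graph is a forest. Root its trees, and enumerate the sets $K_v$ by nondecreasing depth. Each set then shares at most one feature $u$ with the union of the earlier ones, namely its neighbour towards the root.

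Merge the lists in this order. At each step, the new list and the order built so far have at most the events $u{\uparrow}$ and $u{\downarrow}$ in common, and both put $u{\uparrow}$ first. Two linear orders that agree on their common elements have a common linear extension, so every step succeeds.
\end{proof}

\subsection{Complexity of dominance and common improvements}

\begin{theorem}\label{thm:largest}
Dominance in shallow CP-nets is in P. Moreover, given shallow nets $N_1,\dots,N_m$ and an outcome $\alpha$, one can compute in polynomial time an outcome $\beta^*$ such that:
\begin{enumerate}
\item[(1)] $\beta^*\succeq_i\alpha$ for all $i$;
\item[(2)] if $\beta\succeq_i\alpha$ for all $i$, then $\beta^*$ differs from $\alpha$ wherever $\beta$ does.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement is immediate from Lemma~\ref{lem:shallow}. For the second, rename values so that $\alpha=\varnothing$, and let $\Gamma(S)=\bigcap_i\Gamma_{N_i}(S)$. The outcomes that all agents can reach are the sets $S$ with $S\subseteq\Gamma(S)$.

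Start with the set $T$ of all features, and replace $T$ by $T\cap\Gamma(T)$ until it no longer changes. Every round but the last removes a feature. At the end, $T\subseteq\Gamma(T)$. Every $S$ with $S\subseteq\Gamma(S)$ stays inside $T$ throughout, because $S\subseteq T$ implies $S\subseteq\Gamma(S)\subseteq\Gamma(T)$. Take $\beta^*=T$.
\end{proof}

\section{Complexity of Pareto voting over structural classes}\label{sec:pareto}

We now show that two agents can evaluate a Boolean formula together, although each of them only has components of constant size. We build the required gadgets from an arbitrary obstruction $H$, which is fixed for the whole section.

\subsection{Preliminaries}\label{sec:gates}

A \emph{gate} has finitely many features, divided into \emph{inputs}, \emph{outputs}, and \emph{internal} features. An internal feature has a table for agent~1 and a table for agent~2. An input or output has a table for only one of these agents, which we call its \emph{colour}. The tables of each agent form a CP-net with graph in $\mathcal G_H$. In this net, every input $a$ has the table $a\gets1$, and every output is a sink. The union of the two graphs is acyclic.

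We consider two kinds of assignments to the features of a gate.
\begin{itemize}
\item An assignment is \emph{feasible} if, for each agent, its restriction to that agent's net is reachable from $\varnothing$.
\item An assignment is \emph{steady} if every non-input feature equals the conjunction of the values preferred by its one or two tables.
\end{itemize}
By acyclicity, every assignment to the inputs has exactly one steady extension. Steady assignments will describe local optimality in Section~\ref{sec:majority}, where a third agent prefers $0$ on these features.

\paragraph{Logic gates}
A WIRE of colour $i$ has an input $a$, an output $o$, and the table $o\gets a$ for agent $i$. The other logic gates are listed below. The feature $g$ is internal. Each input has the colour of the agent that uses it as a parent.
\begin{center}
\begin{tabular}{|l|c|c||l|l||l|}
\hline
 & & & \multicolumn{2}{c||}{$H=P_4$} & $H$ an oriented cycle\\
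gate & inputs & outputs & agent 1 & agent 2 & agent 1 only\\
\hline
AND & $a,b$ & $o$ & $g\gets a$, \ $o\gets g$ & $g\gets b$ & $o\gets a\wedge b$\\
OR & $a,b$ & $o$ & $g\gets\neg a$, \ $o\gets g$ & $g\gets b$ & $o\gets a\vee b$\\
FORK & $a$ & $o,o'$ & $g\gets a$, \ $o\gets g$ & $g\gets1$, \ $o'\gets g$ & $o\gets a$, \ $o'\gets a$\\
\hline
\end{tabular}
\end{center}
The graphs in the last column are subgraphs of $H$, because an acyclically oriented cycle has a source and a sink. Let $\chi$ denote $a\wedge b$ for AND, $a\vee b$ for OR, and $a$ for FORK and WIRE.

\begin{lemma}\label{lem:logic}
The logic gates have the following properties.
\begin{enumerate}
\item[(1)] In a feasible or steady assignment, every non-input feature has value at most $\chi$.
\item[(2)] Every assignment to the inputs has a feasible extension in which all outputs equal $\chi$. For AND with $b=1$, the agent that has $b$ can start its sequence by flipping $b$.
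\item[(3)] In a steady assignment of FORK or WIRE, all outputs equal the input.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof (sketch)]
Most components are copy paths. In the OR gate for $P_4$, the output needs $g$ to go up. Either $g$ stays up, which agent~2 accepts only if $b=1$, or it comes back, which agent~1 can do only if $a=1$. Appendix~\ref{app} gives the full proof.
\end{proof}

\paragraph{Exclusion gates}
For $H=P_4$, the \emph{exclusion gate} is based on Example~\ref{ex:path}. It has inputs $a,b$, outputs $o,o'$, and internal features $g,h$, with the tables
\[
\text{agent 1: }\ g\gets\neg a,\quad h\gets g,\quad o\gets h;
\qquad
\text{agent 2: }\ g\gets b,\quad o'\gets g,\quad h\gets0.
\]

Now let $H$ be an oriented cycle. It has at least three edges, so we can choose a direction of traversal against which at least two edges point. Let $v^-$ and $v^+$ be the vertices before and after $v$ in this traversal. The exclusion gate is defined by the following table.
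\begin{center}
\begin{tabular}{|l|c|l|l|l|}
\hline
kind of $v$ & parents in $H$ & role & agent 1 & agent 2\\
\hline
source & none & input & $v\gets1$ & \\
sink & $v^-,v^+$ & output & $v\gets v^-\wedge\neg v^+$ & \\
forward & $v^-$ & internal & $v\gets v^-$ & $v\gets1$\\
backward & $v^+$ & internal & $v\gets\neg v^+$ & $v\gets a_v$, \ $o_v\gets v$\\
\hline
\end{tabular}
\end{center}
Here $a_v$ is a new input and $o_v$ is a new output, for each backward vertex $v$. The graph of agent~1 is $H$. Each path $a_v\to v\to o_v$ of agent~2 is isomorphic to the subgraph $v^+\to v\to v^-$ of $H$. There is one output for each edge of the form $v^+\to v$, so the gate has at least two outputs.

\begin{lemma}\label{lem:excl}
For every obstruction $H$, the exclusion gate has the following properties.
\begin{enumerate}
\item[(1)] If all inputs are $0$ in a feasible or steady assignment, then all features are $0$.
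\item[(2)] No feasible or steady assignment gives value $1$ to all outputs.
\item[(3)] For each output, there is a feasible assignment in which this output is $0$, while all other outputs and all inputs are $1$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof (sketch)]
For $P_4$, this is the behaviour seen in Example~\ref{ex:path}. For a cycle, setting all outputs to $1$ would force each vertex to flip before the next one, all the way around. Omitting one output breaks this circular requirement. Appendix~\ref{app} gives the full proof.
\end{proof}

\subsection{Complexity of Pareto optimality}

\begin{tabular}{rl}
\textit{Problem:} & \IPO\\
\textit{Instance:} & A profile and one of its outcomes, $\alpha$.\\
\textit{Question:} & Is it true that no outcome Pareto dominates $\alpha$?
\end{tabular}

\begin{theorem}\label{thm:pareto-easy}
For profiles of shallow CP-nets with any number of agents, \IPO{} is in P.
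\end{theorem}
\begin{proof}
The outcome $\alpha$ is Pareto optimal if and only if $\beta^*=\alpha$ in Theorem~\ref{thm:largest}.
\end{proof}

For the lower bound, let $\phi(X,Y)$ be a CNF formula. The variables in $X$ are parameters that will be needed in Section~\ref{sec:majority}. Add two fresh variables $y_1,y_2$ to $Y$, together with the unit clauses $y_1$ and $\neg y_2$. Also add the clause $y\vee\neg y$ for each $y\in Y$, so that every literal over $Y$ occurs. For any assignment $\sigma$ to $X$, these changes do not affect the satisfiability of $\phi(\sigma,Y)$.

To \emph{connect} an output to an input of the other colour, we identify the two features. If their colours are equal, we put a WIRE of the other colour between them. The \emph{verifier} $V_H(\phi)$ is the following arrangement of gates.
\begin{enumerate}
\item For each $y\in Y$, there is a copy $Q_y$ of the exclusion gate, with the outputs numbered in the same way in all copies. Its first output is the \emph{signal} of $\neg y$. The conjunction of its other outputs, formed with AND gates if there are several, is the signal of $y$.
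\item For each occurrence $\ell$ of a literal over $X$, there is an AND gate $T_\ell$, whose output is the signal of $\ell$. Its input $b$ stays unconnected and is called $e_\ell$. The agent that has no table for $e_\ell$ receives $e_\ell\gets0$.
\item A tree of FORK gates, with input $z$ at its root, feeds every input of every $Q_y$ and the input $a$ of every $T_\ell$.
\item FORK, OR, and AND gates evaluate $\phi$ from the signals. The final output is connected to $z$.
\end{enumerate}
Let $E$ be the set of the features $e_\ell$, and let $W$ be the set of all other features. Each feature in $W$ is a non-input feature of exactly one gate. The gates can be ordered so that every input outside $E\cup\{z\}$ is an output of an earlier gate.

Every feature now has exactly one table for each agent. Since we only identify features of different colours, the net of each agent is the \emph{disjoint} union of its nets in the gates and some isolated features of $E$. Thus $V_H(\phi)$ is a two-agent profile over $\mathcal G_H$, and it can be built in polynomial time. For an assignment $\sigma$ to $X$, let $E_\sigma=\{e_\ell:\ell\text{ is true under }\sigma\}$.

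\begin{lemma}\label{lem:verifier}
Let $\sigma$ be an assignment to $X$.
\begin{enumerate}
\item[(1)] There is a nonempty $S\subseteq W$ with $S\cup E_\sigma\succ_i E_\sigma$ for both $i=1,2$ if and only if $\phi(\sigma,Y)$ is satisfiable.
\item[(2)] For $S\subseteq W$, the equations $v=f^1_v\wedge f^2_v$ hold at $S\cup E_\sigma$ for all $v\in W$ if and only if $S=\varnothing$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $S\subseteq W$ is nonempty, and that $S\cup E_\sigma$ is feasible or steady on every gate. We claim that
\begin{equation}\tag{$*$}
z=1,\text{ and every clause of $\phi$ contains a literal whose signal is $1$.}
\end{equation}
If $z=0$, go through the gates in order. Lemmas~\ref{lem:logic}(1) and~\ref{lem:excl}(1) show that all their non-input features are $0$. For $T_\ell$, this only needs $a=0$. Then $S=\varnothing$, a contradiction. So $z=1$. The rest of $(*)$ follows by applying Lemma~\ref{lem:logic}(1) to the gates that evaluate $\phi$.

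(1) Let $S$ be as stated. Then $S\cup E_\sigma$ is feasible on every gate; for a gate $T_\ell$ with $e_\ell\in E_\sigma$, prefix the relevant sequence with the flip of $e_\ell$. So $(*)$ holds. By Lemma~\ref{lem:logic}(1), a literal over $X$ has signal $1$ only if it is true under $\sigma$. By Lemmas~\ref{lem:logic}(1) and~\ref{lem:excl}(2), the signals of $y$ and $\neg y$ are never both $1$. Hence $\phi(\sigma,Y)$ is satisfiable.

Conversely, let $\tau$ satisfy $\phi(\sigma,Y)$. Set $z=1$, set $E$ according to $E_\sigma$, and assign the gates in order. For logic gates, use Lemma~\ref{lem:logic}(2). All inputs of $Q_y$ are then $1$. For this gate use Lemma~\ref{lem:excl}(3), omitting the first output if $\tau(y)=1$ and the second output otherwise. Every signal equals the truth value of its literal, so the final output is $1$, in agreement with $z=1$.

We have obtained an outcome $S\cup E_\sigma$ with $z\in S$ that is feasible on every gate. Each agent reaches it from $E_\sigma$ by running its sequences for the gates one after another, leaving out the initial flips of the features in $E_\sigma$.

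(2) The second table of every output is the constant $1$. So the equations say precisely that $S\cup E_\sigma$ is steady on every gate. This holds for $S=\varnothing$: by Lemmas~\ref{lem:logic}(1) and~\ref{lem:excl}(1), the steady extension of the resulting inputs of each gate is $0$ on all non-input features.

Suppose that it holds for some $S\ne\varnothing$. By $(*)$ and Lemma~\ref{lem:logic}(3), all inputs of $Q_{y_1}$ and $Q_{y_2}$ are $1$. Steady extensions are unique, so these two gates carry the same assignment. By $(*)$ for the unit clause $y_1$, all outputs but the first are $1$ in this assignment. By $(*)$ for the unit clause $\neg y_2$, the first output is $1$ as well. This contradicts Lemma~\ref{lem:excl}(2).
\end{proof}

\begin{theorem}\label{thm:pareto-hard}
For every obstruction $H$, \IPO{} is co-NP-hard for two-agent profiles over $\mathcal G_H$.
\end{theorem}
\begin{proof}
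Take $X=\varnothing$. By Lemma~\ref{lem:verifier}(1), the outcome $\varnothing$ is Pareto optimal in $V_H(\phi)$ if and only if $\phi$ is unsatisfiable.
\end{proof}

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, \IPO{} over a structural class $\mathcal G$ is solvable in polynomial time if and only if all graphs in $\mathcal G$ are shallow.
\end{corollary}

\section{Complexity of majority voting over structural classes}\label{sec:majority}

The existence problem has no distinguished outcome, so a reduction has to control all locally optimal outcomes. We first show how three agents with matchings can do this. We then treat bounded and unbounded numbers of agents in turn.

\subsection{Preliminaries}

An \emph{equation network} $D$ is a directed graph, possibly with cycles and loops, with two kinds of nodes.
\begin{itemize}
\item A \emph{unary} node $v$ has one incoming arc, from a node $u$, and at most two outgoing arcs. It carries the equation $v=u$ or $v=\neg u$.
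\item A \emph{binary} node $v$ has two incoming arcs, from $u$ and $u'$, and at most one outgoing arc. It carries the equation $v=u\wedge u'$ or $v=u\vee u'$.
\end{itemize}
A \emph{solution} is a Boolean assignment to the nodes that satisfies all equations.

We turn $D$ into a three-agent profile $R(D)$. At most three arc ends meet at a node; give them distinct colours from $\{1,2,3\}$. Replace each arc by a directed path of four edges, through three new nodes that each copy their predecessor. The equation at the head now refers to the last copy. Writing $\{i,j,k\}=\{1,2,3\}$, colour the four edges
\[
i,j,k,i\quad\text{if both ends have colour $i$,}
\qquad
i,j,k,j\quad\text{if the tail has colour $i$ and the head has colour $j$.}
\]
Edges that share a node have different colours, and every directed cycle uses all three colours.

The features of $R(D)$ are the old and new nodes. The graph of agent $i$ consists of the edges of colour $i$, so it is a matching. The tables are as follows.
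\begin{itemize}
\item At a unary node $v$, the agent that owns the incoming edge has $v\gets u$ or $v\gets\neg u$, as in the equation. The other two agents have $v\gets0$ and $v\gets1$, in either order.
\item At a binary node $v$, the agents that own the incoming edges have $v\gets u$ and $v\gets u'$. The third has $v\gets0$ for a conjunction and $v\gets1$ for a disjunction.
\end{itemize}

\begin{lemma}\label{lem:network}
Restriction to the nodes of $D$ is a bijection from the locally optimal outcomes of $R(D)$ to the solutions of $D$. Every locally optimal outcome of $R(D)$ is majority optimal.
\end{lemma}
\begin{proof}
At each feature, the majority of the three preferred values is the right-hand side of its equation. A solution of $D$ extends uniquely to the new nodes, which gives the bijection. The union of the graphs of any two agents is acyclic, because every directed cycle uses three colours. The second statement therefore follows from Lemma~\ref{lem:order}.
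\end{proof}

\subsection{Complexity of majority optimality with a bounded number of agents}

\begin{tabular}{rl}
\textit{Problem:} & \IMO\\
\textit{Instance:} & A profile and one of its outcomes, $\alpha$.\\
\textit{Question:} & Is it true that no outcome majority dominates $\alpha$?
\end{tabular}

\begin{theorem}\label{thm:imo}
For profiles of $m$ shallow CP-nets, \IMO{} is decidable in time $2^m s^{O(1)}$, where $s$ is the input size. For every obstruction $H$, it is co-NP-hard for two-agent profiles over $\mathcal G_H$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:pareto-easy} to every set of $\lfloor m/2\rfloor+1$ agents. The outcome is majority optimal if and only if it is Pareto optimal for each of these sets. The lower bound is Theorem~\ref{thm:pareto-hard}, since the two notions coincide for two agents.
\end{proof}

\noindent
\begin{tabular}{rl}
\textit{Problem:} & \EMO\\
\textit{Instance:} & A profile.\\
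\textit{Question:} & Is at least one of its outcomes majority optimal?
\end{tabular}

\begin{theorem}\label{thm:emo-np}
For every fixed $m$, \EMO{} is in NP for profiles of at most $m$ shallow CP-nets. It is NP-hard for three agents whose graphs are matchings.
\end{theorem}
\begin{proof}
For membership, guess an outcome and apply Theorem~\ref{thm:imo}.

For hardness, let $\phi$ be a 3CNF formula. Take a node with the equation $x=x$ for each variable $x$, and distribute its value through a tree of copying nodes. Use negation and binary nodes to compute the value of $\phi$ at a node $r$. Finally, add the equations $u=r\vee u'$ and $u'=\neg u$. These two equations have a solution if and only if $r=1$. So the resulting network $D$ has a solution if and only if $\phi$ is satisfiable. Apply Lemma~\ref{lem:network}.
\end{proof}

An obstruction raises the complexity by one level. Let $\Phi=(\exists X)(\forall Y)\neg\phi(X,Y)$. Let $D_X$ be the network with the equation $x=x$ for each $x\in X$, followed by trees of copying nodes that end in one unary node $e_\ell$ for each occurrence $\ell$ of a literal over $X$. The node $e_\ell$ computes the value of $\ell$ and has no outgoing arc. The solutions of $D_X$ correspond bijectively to the assignments $\sigma$ to $X$.

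When forming $R(D_X)$, give colour $3$ to the only arc end at each $e_\ell$. Then $e_\ell$ is isolated for agents~1 and~2. Choose their constant tables for $e_\ell$ to be those in $V_H(\phi)$. Let $Z\supseteq E$ be the feature set of $R(D_X)$, taken disjoint from $W$. The profile $M_H(\Phi)$ has the features $Z\cup W$ and three agents:
\begin{itemize}
\item on $Z$, all agents have their tables from $R(D_X)$;
\item on $W$, agents~1 and~2 have their tables from $V_H(\phi)$, and agent~3 has $w\gets0$ for every $w$.
\end{itemize}
Each component of an agent's graph is a single vertex, a single edge, or a component of a gate. So $M_H(\Phi)$ is a profile over $\mathcal G_H$, and it can be built in polynomial time.

\begin{lemma}\label{lem:sigma}
$M_H(\Phi)$ has a majority optimal outcome if and only if $\Phi$ is true.
\end{lemma}
\begin{proof}
For an assignment $\sigma$ to $X$, let $\alpha_\sigma$ be the outcome that is $0$ on $W$ and agrees on $Z$ with the corresponding locally optimal outcome of $R(D_X)$. Its restriction to $E$ is $E_\sigma$.

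We first show that every locally optimal outcome $\alpha$ has this form. No feature of $Z$ has a parent in $W$, so Lemma~\ref{lem:network} shows that $\alpha$ agrees on $Z$ with some $\alpha_\sigma$. On $W$, agent~3 always prefers $0$, so local optimality means that $w=f^1_w\wedge f^2_w$ for every $w\in W$. Lemma~\ref{lem:verifier}(2) gives $\alpha=\alpha_\sigma$.

Now suppose that two agents prefer an outcome $\beta$ to $\alpha_\sigma$. Deleting the flips of features in $W$ from their sequences leaves improving sequences in $R(D_X)$. By Lemma~\ref{lem:network}, the restriction of $\alpha_\sigma$ to $Z$ is majority optimal there. Hence $\beta$ agrees with $\alpha_\sigma$ on $Z$, and by Lemma~\ref{lem:flips}(2) no feature of $Z$ flips. Consequently $\beta=\alpha_\sigma\cup S$ for a nonempty $S\subseteq W$. Agent~3 cannot reach such an outcome, so the two agents are~1 and~2. By Lemma~\ref{lem:verifier}(1), $\phi(\sigma,Y)$ is satisfiable.

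Conversely, if $\phi(\sigma,Y)$ is satisfiable, the same lemma gives an outcome $\alpha_\sigma\cup S$ that agents~1 and~2 prefer to $\alpha_\sigma$. The majority optimal outcomes are therefore exactly the $\alpha_\sigma$ for which $\phi(\sigma,Y)$ is unsatisfiable.
\end{proof}

\begin{theorem}\label{thm:emo-sigma}
For every obstruction $H$, \EMO{} is \Sig-hard for three-agent profiles over $\mathcal G_H$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sigma}, the map $\Phi\mapsto M_H(\Phi)$ is a reduction.
\end{proof}

Dominance over $\mathcal G_H$ is in P, because the components have constant size. Together with Theorem~\ref{thm:known}, we obtain the following.

\begin{corollary}
For every obstruction $H$, \IPO{} and \IMO{} over $\mathcal G_H$ are co-NP-complete with two agents, and \EMO{} over $\mathcal G_H$ is \Sig-complete with three agents.
\end{corollary}

The three restrictions listed in the introduction arise when $H$ is $P_4$, the acyclic triangle, and the four-cycle whose vertices are alternately sources and sinks.

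\subsection{Complexity of majority optimality with an unbounded number of agents}

With many agents, the choice of a majority coalition is a further source of hardness, and matchings suffice.

Let $\phi(X,Y)$ have $k\ge2$ clauses with three literal occurrences each, numbered $1,\dots,3k$. Two distinct occurrences \emph{conflict} if they lie in the same clause or are complementary literals. The profile $U(\phi)$ has the features in $X$ and the \emph{working features} $t_1,\dots,t_{6k}$ and $v_1,\dots,v_{3k}$. Put $t_0=t_{6k}$. The agents are listed below; each has the table $w\gets1$ for every working feature $w$ for which no table is specified.
\begin{itemize}
\item There are three \emph{groups} of $3k$ agents each. In the first, $t_j\gets t_{j-1}$ for all even $j$. In the second, $t_j\gets t_{j-1}$ for all odd $j$. In the third, $v_j\gets t_j$ for all $j\le3k$.
\item For each occurrence $j$, there is a \emph{literal agent}. It has $t_2\gets\neg t_1$, $t_3\gets v_j$, and $v_i\gets0$ for every $i$ that conflicts with $j$. If the occurrence is a literal $\ell$ over $X$, it also has $t_4\gets\ell$.
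\item There are $8k-2$ \emph{conservative agents}, who have $w\gets0$ for every working feature $w$.
\end{itemize}
There are $20k-2$ agents, so a majority needs $10k$ of them. For each $x\in X$, half of the agents have $x\gets0$ and half have $x\gets1$. All graphs are matchings. Let $\gamma_\sigma$ be the outcome that equals $\sigma$ on $X$ and is $0$ on all working features.

\begin{lemma}\label{lem:many}
The majority optimal outcomes of $U(\phi)$ are exactly the $\gamma_\sigma$ for which $\phi(\sigma,Y)$ is unsatisfiable.
\end{lemma}
\begin{proof}
Consider a locally optimal outcome. If $3k$ non-conservative agents prefer $0$ for a working feature, then at least $11k-2\ge10k$ agents do, so the feature is $0$. The groups therefore force $t_j\le t_{j-1}$ and $v_j\le t_j$, and in particular all $t_j$ are equal. The literal agents rule out $t_1=t_2=1$. So the outcome is some $\gamma_\sigma$.

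No majority accepts a change of a feature in $X$. An outcome that majority dominates $\gamma_\sigma$ thus has the form $\gamma_\sigma\cup S$, where $S$ is a nonempty set of working features. No conservative agent prefers such an outcome to $\gamma_\sigma$. The members of a group vote alike on it, and without one group at most $9k$ supporters remain. So it gains a majority if and only if all three groups and at least $k$ literal agents support it.

By Lemma~\ref{lem:flips}(3), all groups support it if and only if $t_j\le t_{j-1}$ and $v_j\le t_j$ hold throughout. As $S\ne\varnothing$, this means that $S$ contains every $t_j$. Each literal agent can flip $t_2$ and then $t_1$. So, for such an $S$, the literal agent of occurrence $j$ is a supporter if and only if:
\begin{itemize}
\item $v_j\in S$, and $v_i\notin S$ for all $i$ that conflict with $j$; and
\item the occurrence is over $Y$, or it is over $X$ and true under $\sigma$.
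\end{itemize}
Hence $k$ supporting literal agents select one literal from each clause, consistently with each other and with $\sigma$. Conversely, given a satisfying assignment of $\phi(\sigma,Y)$, choose one true occurrence in each clause. Let $S$ consist of their features $v_j$ and all of $t_1,\dots,t_{6k}$. Then the three groups and the $k$ chosen literal agents are supporters.
\end{proof}

\begin{theorem}\label{thm:many}
For profiles of matchings with an unbounded number of agents, \IMO{} is co-NP-hard and \EMO{} is \Sig-hard. Under ETH, the factor $2^m$ in Theorem~\ref{thm:imo} cannot be replaced by $2^{o(m)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:many}, taking $X=\varnothing$ for \IMO. The profile has $m=20k-2$ agents and size polynomial in $k$, which gives the last statement.
\end{proof}

We can now assemble the classification.

\begin{theorem}\label{thm:main}
For every structural class $\mathcal G$, the complexity of \IPO, \IMO, and \EMO{} for binary profiles over $\mathcal G$ with explicit tables is as shown in Figure~\ref{fig:main}. The lower bounds in the last column are matched whenever dominance over $\mathcal G$ is in NP.
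\end{theorem}
\begin{proof}
If $\mathcal G$ contains an obstruction $H$, then it contains $\mathcal G_H$. The last column follows from Theorems~\ref{thm:pareto-hard}, \ref{thm:imo}, and~\ref{thm:emo-sigma}, and the matching upper bounds from Theorem~\ref{thm:known}.

Otherwise, all graphs in $\mathcal G$ are shallow. The upper bounds in the middle column follow from Theorems~\ref{thm:known}, \ref{thm:largest}, \ref{thm:pareto-easy}, \ref{thm:imo}, and~\ref{thm:emo-np}. If $\mathcal G$ allows an edge, then it contains all matchings, and Theorems~\ref{thm:emo-np} and~\ref{thm:many} give the lower bounds.

If there are no edges, Theorem~\ref{thm:pareto-easy} still applies. By Lemma~\ref{lem:order}, majority optimality is then the same as local optimality, which can be tested in polynomial time. A majority vote on each feature, with ties broken arbitrarily, yields a locally optimal outcome.
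\end{proof}

\section{Related work}\label{sec:related}

\subsection{Global voting over CP-nets}

Rossi, Venable, and Walsh \cite{RVW} introduced $m$CP-nets. The closest work to ours is that of Lukasiewicz and Malizia \cite{LM19}, whose lower bounds are, to our knowledge, the strongest previously known for the three problems on acyclic nets. Three ideas in our reductions come from that paper. Their Pareto reduction makes two agents depend on each other in a circular way. Their \Sig-reduction leaves only encodings of assignments to $X$ as candidates. Their formula nets, which refine a hardness result of \cite{BBDHP}, record a truth value in the order in which two sources flip; our exclusion gate extends this mechanism to every oriented cycle.

Later work has changed the voting rule or the model. It includes max and rank voting \cite{LM22}, incomplete CP-nets \cite{HNG}, and the computation of a single consensus net \cite{AYZ}. We are not aware of an earlier classification by dependency graphs.

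\subsection{Sequential and local voting}

Lang \cite{Lang} studied sequential voting for profiles whose graphs share a topological order. That condition relates the agents to each other, whereas a structural class restricts each agent separately. Voting on single flips, without a shared order, was developed in \cite{XCL,CLX,LVK}. Deciding the existence of a local Condorcet winner is NP-complete \cite{CLX,LVK}. The profile $R(D)$ follows this local view. Its colouring ensures that three matchings suffice, and that local and global optimality coincide.

\subsection{Structural restrictions in planning and constraint satisfaction}

The complexity of individual dominance for several graph shapes was studied in \cite{BBDHP}, building on the work of Brafman and Domshlak \cite{BD} on planning. Lemma~\ref{lem:shallow} uses their observation that the parents of a vertex in a polytree can be scheduled independently. Chen and Gim\'enez \cite{CG} classified planning by classes of causal graphs. There, bounded component size gives tractability. For Pareto and majority optimality it does not, because different agents partition the features differently.

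The iteration in Theorem~\ref{thm:largest} is the standard one for Boolean constraints closed under union, one of the tractable cases of Schaefer \cite{Schaefer}. Our Pareto dichotomy is in the spirit of the classifications of Creignou and H\'ebrard \cite{CH} for nontrivial solutions and of Feder \cite{Feder} for variables with two occurrences. Those works take the constraint relations as given. Here we determine which graphs produce only union-closed relations, and we need gadgets that also control the locally optimal outcomes of three agents.

\section{Conclusion}\label{sec:concl}

We have classified Pareto optimality, majority optimality, and the existence of majority optimal outcomes for acyclic binary CP-nets over every structural class. The lower bounds of \cite{LM19} hold with two agents for recognition and three for existence as soon as the class contains one obstruction. Without obstructions, and with a bounded number of agents, the recognition problems are in P and the existence problem is in NP.

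The classification does not cover majority \emph{optimum} outcomes, which majority dominate all others. Recognizing them is $\Pi_2^{\mathrm P}$-complete for polynomially connected nets \cite{LM19}, but the boundary of tractability lies elsewhere. Suppose that all components have at most $c$ features, and that $\alpha$ fails to majority dominate some $\beta\ne\alpha$. Each agent who does not prefer $\alpha$ to $\beta$ has a component on which $\alpha$ is unreachable from $\beta$. Resetting $\beta$ to $\alpha$ outside one such component per agent gives a counterexample that differs from $\alpha$ on at most $cm$ features. So this problem is in P for fixed $c$ and $m$, and in particular on the two- and three-agent profiles of our lower bounds. Finding its exact boundary remains open, as does the extension of our results to features with more than two values.

\appendix
\section{Detailed proofs}\label{app}

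\begin{proof}[Proof of Lemma~\ref{lem:logic}]
First consider WIRE, and the gates used when $H$ is a cycle. Each output has the table $\chi$, which is monotone, and the inputs only flip upwards. So an output can end at $1$ only if $\chi=1$ at the end. To obtain outputs equal to $\chi$, flip the required inputs in any order, and then flip the outputs if $\chi=1$. In a steady assignment, the outputs equal $\chi$ by definition.

Now let $H=P_4$.

\emph{AND.} By Lemma~\ref{lem:flips}(3), feasibility means $o\le g\le a$ and $g\le b$. This gives (1) for feasible assignments, and shows that $o=g=a\wedge b$ is feasible. If $b=1$, agent~2 flips $b$ first. A steady assignment has $o=g=a\wedge b$.

\emph{FORK.} Feasibility means $o\le g\le a$ and $o'\le g$. This gives (1) for feasible assignments, and shows that $o=o'=g=a$ is feasible. The latter is also the steady assignment.

\emph{OR.} Agent~2 can reach exactly the assignments with $g\le b$. Suppose that a feasible assignment has $a=b=0$. Then $g=0$. By Lemma~\ref{lem:flips}(2), agent~1 flips neither $a$ nor $g$, and therefore cannot flip $o$. A steady assignment has $o=g=\neg a\wedge b\le a\vee b$. This proves (1).

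For (2), if $b=1$, agent~1 flips $g$, then $o$, and then $a$ if required, while agent~2 flips $b$ and $g$. If $a=1$ and $b=0$, agent~1 flips $g,o,a,g$, while agent~2 does nothing. If $a=b=0$, no flips are needed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excl}]
\emph{The case $H=P_4$.} In every feasible assignment, the tables of agent~2 give $h=0$ and $o'\le g\le b$. Every steady assignment has $h=o=0$ and $o'=g=\neg a\wedge b$, which proves (1) and (2) for steady assignments. It remains to treat feasible ones.

(1) If $a=b=0$, then $g=h=o'=0$. By Lemma~\ref{lem:flips}(2), agent~1 flips none of $a,g,h$. So $o=0$.

(2) Suppose that $o'=1$, so that $g=1$. In the sequence of agent~1, the source $a$ flips at most once. Hence $g$ flips at most twice, and thus exactly once. The feature $h$ starts at its preferred value, so it flips at most once. It ends at $0$, so it never flips. Therefore $o=0$.

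(3) To reach $\{a,b,o\}$, agent~1 flips $g,h,o,a,g,h$, and agent~2 flips $b$. To reach $\{a,b,g,o'\}$, agent~1 flips $g,a$, and agent~2 flips $b,g,o'$.

\medskip
\emph{The case of an oriented cycle.} In every feasible or steady assignment, each backward vertex $v$ satisfies
\begin{equation}\tag{$**$}
o_v\le v\le a_v.
\end{equation}
Note also that, if $v$ is a forward vertex or a sink, then $v^-$ is a source or a forward vertex.

(1) Suppose that all inputs are $0$. By $(**)$, all backward vertices $v$ and their outputs $o_v$ are $0$. In the feasible case, no source flips in the sequence of agent~1. A forward vertex or sink $v$ can flip up only when $v^-=1$. By induction along the edges $v^-\to v$, none of them flips. In the steady case, these vertices satisfy $v\le v^-$, and the same induction shows that they are $0$.

(2) Suppose that all outputs are $1$. By $(**)$, all sinks and all backward vertices have value $1$. Every other vertex $v$ of $H$ is a parent of $v^+$, and agent~1 prefers $v^+=1$ only when $v=1$.

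In the steady case, going backwards around the cycle from a sink shows that all vertices of $H$ are $1$. But then a sink $v$ has value $v^-\wedge\neg v^+=0$, a contradiction.

In the feasible case, fix a sequence of agent~1. Going backwards in the same way shows that every vertex of $H$ flips at least once. We claim that every non-sink flips exactly once, by induction along a topological order of $H$. This holds for sources. Any other non-sink has a single parent, which flips once by induction. A forward vertex starts at its preferred value, so it flips at most once. A backward vertex flips at most twice and ends at $1$, so it flips once. This proves the claim.

Let $t(v)$ be the time of the first flip of $v$. If the edge between $v$ and $v^+$ points to $v^+$, then $v=1$ at time $t(v^+)$, so $t(v)<t(v^+)$. If it points to $v$, then $v^+=0$ at time $t(v)$. The non-sink $v^+$ flips exactly once, so again $t(v)<t(v^+)$. Thus $t$ increases strictly all the way around the cycle, which is impossible.

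(3) Let $u$ be the omitted output if that output is a sink of $H$, and let $u$ be the backward vertex such that the omitted output is $o_u$ otherwise. In both cases $H$ has the edge $u^+\to u$, so $u$ is not a parent of $u^+$.

Agent~1 flips each vertex of $H$ other than $u$ once, in the order of the traversal from $u^+$ to $u^-$. When $v$ is flipped, $v^+$ is still $0$. If $v^-$ is a parent of $v$, then $v^-$ is already $1$. So every flip is improving.

Agent~2 flips all inputs $a_v$ and all forward vertices. It then flips $v$ and $o_v$ for every backward vertex $v\ne u$. The two sequences give the same final values to the internal features, and the resulting assignment is as required.
\end{proof}

\end{document}
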